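# A SHORT PROOF OF HENRION'S GRADIENT ESTIMATE FOR GAUSSIAN DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion bounded from below the gradient norm of a Gaussian distribution function on a level set of probability at least 1/2, assuming a positive definite and amenable correlation matrix. We give a short, self-contained proof with the same constant. The correlation matrix is enclosed between two explicit matrices, and one classical identity compares both the distribution functions and their derivatives. The reduction formula for Gaussian gradients and its conditional correlation matrices are not needed.

*Mathematics Subject Classification.* 90C15; 90C31; 60E15.

*Key words and phrases.* Chance constraints, Gaussian distribution function, gradient estimate, Plackett's identity.

## 1. Introduction.

When a decision must be fixed before a random demand is known, one usually asks that the demand be met with a prescribed probability. For linear costs and constraints, this leads to the problem

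$$\min\{c^Tx \mid \mathbb P(Ax\ge\xi)\ge p\}, \tag{1}$$

where $\xi$ is an $s$-dimensional random vector (see [6]). If $\xi$ is nondegenerate Gaussian, standardization turns the constraint into $\Phi^R(z)\ge p$. Here $z$ is an affine function of $x$, $R$ is the correlation matrix of $\xi$, and $\Phi^R$ is the distribution function of $\mathcal N(0,R)$.

Henrion [2] showed that lower bounds for $\|\nabla\Phi^R\|_\infty$ on the set $\{\Phi^R=p\}$ control the accuracy of computed gradients and the sensitivity of (1). His central result [2, Theorem 2.7] supplies such a bound when $p\ge1/2$ and $R$ is positive definite and amenable (Definition 2.1 below). His proof is the only one known to us. It starts from the reduction formula [6, p. 204], which expresses each partial derivative through a Gaussian distribution function of dimension $s-1$ with a new correlation matrix. It then determines the signs of the entries of these matrices and applies Slepian's inequality [7], both to one of them and to submatrices of $R$.

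We simplify this argument by comparing first and differentiating afterwards. The first partial derivative of $\Phi^R$ is itself monotone in the correlations outside the first row and column. We may therefore replace $R$ by a matrix whose distribution function is a single integral with upper limit $z_1$. As a result:

- The fundamental theorem of calculus takes the place of the reduction formula.
- No conditional correlation matrix has to be computed. Both comparisons are made in dimension $s$, from one enclosure $S\le R\le\Sigma^{(s)}$.
- No comparison theorem has to be quoted. The only lemma is proved in a few lines.

The choice of the smallest coordinate, the comparison of ordered coordinates with quantiles and the scalar estimate (9) are retained from [2]. The lemma is classical in substance. It rests on Plackett's identity [5], its first assertion is Slepian's inequality, and its second is an extension of the kind studied by Joag-Dev, Perlman and Pitt [3]. Single integral representations for correlations of product form are also classical, see [1]. Our contribution is the shorter route through these ingredients.

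Section 2 contains the complete proof. Sections 3 and 4 briefly recover the two applications in [2].

Throughout, $s\ge2$. We write $f$ and $F$ for the one-dimensional standard Gaussian density and distribution function, and $\partial_j$ for differentiation in the $j$-th coordinate. Inequalities between vectors or matrices hold entrywise. The Euclidean, maximum and spectral norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

## 2. A lower estimate for the gradient by comparison of correlation matrices.

Let $R=(r_{jk})$ be a positive definite correlation matrix of order $s$. Among the entries above the diagonal, counted with multiplicity, let $\rho_1\ge\rho_2$ be the two largest and $\rho_{\min}$ the smallest. For $s=2$, put $\rho_2:=\rho_1$.

**Definition 2.1** ([2]). $R$ is *amenable* if $\rho_{\min}\ge\rho_1\rho_2$.

For an amenable matrix, $\rho_2\ge\rho_1\rho_2$ and $\rho_1<1$ give $\rho_2\ge0$, hence $\rho_{\min}\ge0$. Consequently,

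$$0\le r_{ij}r_{ik}\le r_{jk}\qquad\text{for all } i,j,k. \tag{2}$$

Indeed, for distinct indices the product is at most $\rho_1\rho_2$, and the other cases are trivial. As in [2], this is all that is needed from amenability. Condition (2) is known as the path product condition [4].

**Lemma 2.2.** *Let $R'\le R''$ be positive definite correlation matrices. Then $\Phi^{R'}\le\Phi^{R''}$. If $R'$ and $R''$ have the same first row, then also $\partial_1\Phi^{R'}\le\partial_1\Phi^{R''}$.*

*Proof.* Put $(d_{jk}):=R''-R'\ge0$. For $\lambda\in[0,1]$, the matrix $R_\lambda:=(1-\lambda)R'+\lambda R''$ is positive definite, and $\mathcal N(0,R_\lambda)$ has the density

$$g_\lambda(x)=(2\pi)^{-s}\int_{\mathbb R^s}\exp\left(\mathrm i\,u^Tx-\tfrac12u^TR_\lambda u\right)du.$$

Differentiation under the integral gives Plackett's identity $\partial g_\lambda/\partial\lambda=\sum_{j<k}d_{jk}\,\partial_j\partial_kg_\lambda$. Its terms have Gaussian decay in $x$, uniformly in $\lambda$. Integrating over $x\le z$ and $\lambda\in[0,1]$, we obtain

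$$\Phi^{R''}(z)-\Phi^{R'}(z)=\sum_{j<k}d_{jk}\int_0^1\partial_j\partial_k\Phi^{R_\lambda}(z)\,d\lambda. \tag{3}$$

Here $\partial_j\partial_k\Phi^{R_\lambda}(z)$ is the integral of $g_\lambda$ over the set where $x_j=z_j$, $x_k=z_k$ and $x_l\le z_l$ for $l\ne j,k$. It is therefore nonnegative, and it is nondecreasing in $z_1$ if $1<j<k$. Thus (3) is nonnegative. If all $d_{1k}$ vanish, it is also nondecreasing in $z_1$. □

For $j=1,\dots,s$, let $\Sigma^{(j)}$ be the matrix of order $j$ with unit diagonal and all other entries equal to $\rho_1$. Under (2) we have $0\le\rho_1<1$, so $\Sigma^{(j)}$ is positive definite. For $p\in(0,1)$, define $\tau$ and $\tau^{(j)}$ by

$$\Phi^R(\tau,\dots,\tau)=p,\qquad \Phi^{\Sigma^{(j)}}(\tau^{(j)},\dots,\tau^{(j)})=p.$$

These numbers exist and are unique, because each function increases continuously and strictly from 0 to 1 along the diagonal. Finally, put

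$$\gamma:=\frac{1-\rho_1}{\sqrt{1-\rho_1^2}}=\sqrt{\frac{1-\rho_1}{1+\rho_1}},\qquad \beta:=\prod_{j=2}^sF\left(\gamma\tau^{(j)}\right). \tag{4}$$

The next statement contains [2, Theorem 2.7]. The value $p=1$, formally allowed there, is never attained by $\Phi^R$.

**Theorem 2.3.** *Let $R$ be a positive definite correlation matrix which is amenable or, more generally, satisfies (2). If $\Phi^R(z)=p\ge1/2$, then*

$$\|\nabla\Phi^R(z)\|_\infty\ \ge\ \beta\max_i f(z_i)\ \ge\ f(\tau)\prod_{j=2}^sF\left(\frac{1-\rho_1}{\sqrt{1-\rho_1^2}}\,\tau^{(j)}\right). \tag{5}$$

*Proof.* Relabel the coordinates so that $z_1\le\dots\le z_s$. This changes neither (2) nor (5). Write $r_j:=r_{1j}$ and $\sigma_j:=\sqrt{1-r_j^2}>0$ for $j\ge2$. With independent standard Gaussian variables $W_1,\dots,W_s$, let $S$ be the correlation matrix of

$$(W_1,\ r_2W_1+\sigma_2W_2,\ \dots,\ r_sW_1+\sigma_sW_s).$$

Then $S$ is positive definite and has the same first row as $R$. Its entries for $1<j<k$ are $r_jr_k$. Hence, by (2),

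$$S\le R\le\Sigma^{(s)}. \tag{6}$$

The left inequality in (6) bounds the derivative. By Lemma 2.2 and the independence of the $W_j$,

$$\partial_1\Phi^R(z)\ge\partial_1\Phi^S(z)=\frac{\partial}{\partial z_1}\int_{-\infty}^{z_1}f(t)\prod_{j=2}^sF\left(\frac{z_j-r_jt}{\sigma_j}\right)dt=f(z_1)\prod_{j=2}^sF\left(\frac{z_j-r_jz_1}{\sigma_j}\right). \tag{7}$$

The right inequality in (6) locates $z$. Apply Lemma 2.2, discard the last $s-j$ constraints and raise the remaining thresholds to $z_j$. This yields

$$\Phi^R(z_1,\dots,z_1)\le p\le\Phi^{\Sigma^{(s)}}(z)\le\Phi^{\Sigma^{(j)}}(z_j,\dots,z_j),\qquad j=1,\dots,s. \tag{8}$$

Thus $z_1\le\tau$ and $z_j\ge\tau^{(j)}$. In particular $z_1\ge\tau^{(1)}=F^{-1}(p)\ge0$, so that $f(z_1)=\max_if(z_i)\ge f(\tau)$. Since $0\le r_j\le\rho_1$ and $0\le z_1\le z_j$, we also have

$$\frac{z_j-r_jz_1}{\sigma_j}\ge\sqrt{\frac{1-r_j}{1+r_j}}\;z_j\ge\gamma z_j\ge\gamma\tau^{(j)},\qquad j=2,\dots,s. \tag{9}$$

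Inserting these bounds into (7) proves (5). □

**Example 2.4.** *For $0<\theta<1$, the autoregressive correlation matrix $r_{jk}=\theta^{|j-k|}$ satisfies (2) by the triangle inequality, so Theorem 2.3 applies. For $s\ge4$ it is not amenable, because $\rho_{\min}=\theta^{s-1}<\theta^2=\rho_1\rho_2$.*

## 3. Precision of computed gradients.

In numerical work, $\partial_i\Phi^R(z)$ is evaluated as $f(z_i)$ times a Gaussian probability. An error of at most $\varepsilon$ in that probability causes an error of at most $\varepsilon f(z_i)$ in the derivative. The first inequality in (5) then gives the bound of [2, Corollary 3.2].

**Corollary 3.1.** *Under the assumptions of Theorem 2.3, put $v:=\nabla\Phi^R(z)$. If $\hat v\ne0$ and $|\hat v_i-v_i|\le\varepsilon f(z_i)$ for all $i$, then*

$$\left\|\frac{v}{\|v\|_\infty}-\frac{\hat v}{\|\hat v\|_\infty}\right\|_\infty\le\frac{2\varepsilon}{\beta}.$$

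*Proof.* By the triangle inequality, the left side is at most $2\|v-\hat v\|_\infty/\|v\|_\infty$. Now use $\|v-\hat v\|_\infty\le\varepsilon\max_if(z_i)$ and (5). □

## 4. Sensitivity of optimal values.

For an $s$-dimensional random vector $\eta$ with distribution function $F_\eta$, put

$$\varphi(\eta):=\inf\{c^Tx\mid F_\eta(Ax)\ge p\},\qquad \Delta(\xi,\eta):=\sup_y|F_\xi(y)-F_\eta(y)|.$$

The following estimate is [2, Theorem 4.3]. We use the perturbation argument given there, along a single coordinate direction.

**Theorem 4.1.** *In (1), let $c\ne0$ and $0<p<1$, let $A$ have rank $s$, and suppose that a solution exists. Let $\xi$ be nondegenerate Gaussian, with correlation matrix $R$ and largest component standard deviation $\bar\sigma$. If $\|\nabla\Phi^R\|_\infty\ge\varkappa>0$ on $\{\Phi^R=p\}$, then*

$$\limsup_{0<\Delta(\xi,\eta)\to0}\frac{\max\{\varphi(\eta)-\varphi(\xi),0\}}{\Delta(\xi,\eta)}\le\frac{\bar\sigma\,\|c\|\,\|A^T(AA^T)^{-1}\|_2}{\varkappa}.$$

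*If $p\ge1/2$ and $R$ is amenable or satisfies (2), one may take $\varkappa=\beta f(\tau)$.*

*Proof.* Let $\bar x$ be a solution. As $c\ne0$, we have $F_\xi(A\bar x)=p$. By the chain rule, $\partial_iF_\xi(A\bar x)\ge\varkappa/\bar\sigma$ for some $i$. Fix $0<a<\varkappa/\bar\sigma$, abbreviate $\Delta:=\Delta(\xi,\eta)$ and put

$$x:=\bar x+\frac{\Delta}{a}A^T(AA^T)^{-1}e_i,$$

where $e_i$ is the $i$-th unit vector. For all sufficiently small $\Delta$,

$$F_\eta(Ax)\ge F_\xi\left(A\bar x+\frac{\Delta}{a}e_i\right)-\Delta\ge p.$$

Hence $\varphi(\eta)-\varphi(\xi)\le c^T(x-\bar x)\le\|c\|\,\|A^T(AA^T)^{-1}\|_2\,\Delta/a$. Divide by $\Delta$, take the upper limit and let $a\uparrow\varkappa/\bar\sigma$. The last assertion follows from Theorem 2.3. □
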